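\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{A Cubic Backlog Lower Bound for Limited-Memory Tuning of Sub-optimal Wireless Schedulers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sub-optimal max-weight algorithm typically finds a better schedule when it runs longer, but the channel changes while it runs. Lotfinezhad, Liang, and Sousa showed that a Dynamic Control Policy (DCP), which keeps a few registers and treats the algorithm as a black box, can tune the runtime to support all rates inside a fraction $\theta_\infty$ of the capacity region. In this paper, we determine how far the backlog of such a policy can be reduced at load $\theta_\infty-\eps$. We consider controllers that choose only the runtime, using the backlog and past observations, for an unknown algorithm whose output distribution is Lipschitz in the backlog direction. For every $N\ge30$, we construct a network with $N$ links and i.i.d.\ channels in which every such controller with at most $\eps^{-(N-9)}$ bits of memory has mean backlog $\Omega(\eps^{-3})$ for some algorithm. The cubic order is tight: $O(\log(1/\eps))$ bits attain it on every network with an ergodic finite-state Markov channel. The memory exponent is tight up to an additive $8$: for i.i.d.\ channels, $O(\eps^{-(N-1)}\log(1/\eps))$ bits give backlog $O(1/\eps)$, which is optimal on our network.
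\end{abstract}

\section{Introduction}
Max-weight scheduling \cite{te} stabilizes a wireless network at every rate inside its capacity region $\Gamma$. It requires solving a hard optimization problem in each timeslot, and so it is commonly replaced by a sub-optimal algorithm. Such an algorithm takes time, and its output may be outdated when it becomes available.

Lotfinezhad, Liang, and Sousa \cite{dcp} made the runtime a control variable. Their policy, DCP, tries candidate runtimes and retains one with a large measured backlog-rate product. It supports every rate inside $\theta_\infty\Gamma$, where $\theta_\infty$ is the approximation ratio obtained by using the best runtime for each backlog direction. The appeal of DCP is that it never constructs the high-dimensional map from directions to best runtimes. It only follows the value of this map at the current backlog. Its authors observe that delay grows near the boundary of $\theta_\infty\Gamma$, because the measurement intervals must grow. They do not quantify this delay, and one may hope that a better design removes it.

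We show that in the worst case no design can do so unless its memory is enormous. We study all controllers that choose only the runtime, from the current backlog and from what they remember of earlier timeslots. The algorithm is unknown, and its output distribution is Lipschitz in the backlog direction. For every $N\ge30$ we give one network with $N$ links, i.i.d.\ channels, and two runtimes. On this network, the best mean backlog that $M$ bits can guarantee over $(\theta_\infty-\eps)\Gamma$, as $\eps\to0$, is
\[
\begin{cases}
\Theta(\eps^{-3}), & C\log(1/\eps)\le M\le \eps^{-(N-9)},\\
\Theta(\eps^{-1}), & M\ge C\eps^{-(N-1)}\log(1/\eps).
\end{cases}
\]
Thus, increasing the memory from a few counters to $\eps^{-(N-9)}$ bits gains only a constant factor. The lower bound concerns the long-run average. It holds for controllers that know the arrival and channel statistics and have unlimited computing power.

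The main difficulty is that the controller influences which backlogs it encounters. It may try to keep the backlog where it already knows the best runtime, or to store information in the queues. We handle this by weighting time by the inverse square of the backlog. On this clock, the backlog direction diffuses at a rate that the controller can change only by a constant factor.

Section~\ref{sec:rel} reviews related work. Sections~\ref{sec:net} and~\ref{sec:ctl} describe the network and the controllers. Section~\ref{sec:perf} states and discusses the main theorem, and Section~\ref{sec:case} constructs the hard network. Section~\ref{sec:con} concludes the paper, and the proofs follow in the appendices.

\section{Related Work}\label{sec:rel}
Randomized scheduling achieves full throughput with little computation on static channels \cite{tas}. Its extension to time-varying channels \cite{esp} uses exponential memory, and a linear-memory version is analyzed in \cite{lm}. Tradeoffs between complexity and delay are studied in \cite{ypc}, and computational hardness of low delay in \cite{stt}. Memory-delay tradeoffs for load balancing appear in \cite{gtz}. These works do not concern learning how an unknown algorithm performs.

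A second line of work learns unknown service rates while scheduling. Several early backlog bounds there were cubic in the inverse traffic slack, but they have since been improved. Yang, Srikant, and Ying \cite{ysy} obtain long-run backlog $O(1/\eps)$, including for rates that vary slowly in time. Freund, Lykouris, and Weng \cite{flw} show that even the transient cost of learning has order $1/\eps$, up to logarithmic factors. In these models, the unknown rates do not depend on the backlog. In ours they do, and with limited memory the cubic order becomes necessary.

We borrow several tools. Hiding independent labels in small cells, and learning separately in each cell, are standard for bandits with covariates \cite{rz}. A cube-root law holds for bandits with externally changing rewards \cite{bgz}. Our small-memory policy is a form of successive elimination \cite{emm}. Comparing a device that holds advice with one that holds none is familiar from lower bounds with preprocessing, e.g., \cite{unruh}. Memory constraints for Lipschitz bandits are studied in \cite{lh}.

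The closest work is \cite{dcp}, from which we take the frame structure and the quantities $\phi$, $\chi$, and $\theta_\infty$. Its converse shows that DCP may be unstable beyond $\theta_\infty\Gamma$. Ours concerns backlog inside this region and covers a whole class of controllers. We know of no earlier lower bound for runtime tuning beyond the usual heavy-traffic order $1/\eps$.

\section{Network Model}\label{sec:net}
\subsection{Queueing}
There are $N$ links and time is slotted. The channel state $\s(t)$ and the schedule $\I(t)$ belong to finite sets $\mathcal S$ and $\mathcal I$. They determine the rate vector $\D(t)=\D(\s(t),\I(t))\in[0,1]^N$. Every link has a positive rate for some state and schedule. Arrivals $\A(t)\in[0,1]^N$ are i.i.d.\ with mean $\mathbf a$. Starting from $\X(0)=\mathbf0$, the backlog evolves as
\[
\X(t+1)=(\X(t)-\D(t))^++\A(t).
\]
Norms are Euclidean. The \emph{direction} of $\X$ is $\x=\X/\|\X\|$. It lies in the non-negative part $\mathbb S$ of the unit sphere. We put $\e=\mathbf1/\sqrt N$, and take $\x=\e$ if $\X=\mathbf0$.

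\subsection{Channel State Process and Capacity Region}
The channel is a stationary, irreducible, aperiodic Markov chain with distribution $\pi$, independent of the arrivals. The capacity region is
\[
\Gamma=\sum_{\s\in\mathcal S}\pi(\s)\operatorname{conv}\{\D(\s,\I):\I\in\mathcal I\}.
\]

\section{Runtime Control Policies}\label{sec:ctl}
\subsection{Sub-optimal Algorithms}
The network comes with a finite set $\mathcal N$ of positive integer runtimes. Given $(\X,\s)$ and $n\in\mathcal N$ timeslots, an algorithm $\mathcal A$ uses fresh randomness to output a schedule $\I^{(n)}$ with law $\mu^{(n)}_{\x,\s}$. As in \cite{dcp}, the law depends on $\X$ only through its direction. We fix $\Lambda>0$ and use a quantitative form of the continuity assumed there.

\begin{Assumption}\label{as}
For all $n$, $\s$, $\x$, and $\x'$, the total variation distance between $\mu^{(n)}_{\x,\s}$ and $\mu^{(n)}_{\x',\s}$ is at most $\Lambda\|\x-\x'\|$.
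\end{Assumption}

Following \cite{dcp}, we call $\mathcal A$ \emph{natural} if $\E[\x\cdot\D(\s,\I^{(n)})]$ is non-decreasing in $n$ for every input $(\x,\s)$.

Time is divided into frames with lengths in $\mathcal N$. The algorithm receives the backlog and channel state at the start of a frame and runs for the length of that frame. Its output is used throughout the next frame. This is the first method of \cite{dcp}. The initial frame uses a fixed schedule.

\subsection{Controllers}
\begin{Definition}\label{def}
An \emph{$M$-bit controller} has at most $2^M$ memory states and two fixed randomized rules. At the start of a frame, it chooses the frame length and a new memory state from its memory state and $\X(t)$. At the end of each timeslot, it chooses a new memory state from the old one and $(\X(t),\A(t),\D(t),\s(t))$.
\end{Definition}

The rules may be arbitrarily complex. They may depend on the network, $\Lambda$, and $\eps$, but not on $\mathcal A$.

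\subsection{Two Policies}\label{sec:pol}
Both policies have a parameter $\eta=4^{-J}$, where $J$ is a positive integer.

The \emph{tracking policy} repeats the following \emph{block}. Initially all runtimes are candidates. In phases $j=J,J-1,\dots,0$, each candidate is used, in a fixed order, for a run of $m_j=\lceil\eta^{-2}5^{-j}\rceil$ consecutive frames. In each timeslot, the policy draws a \emph{feedback bit} with mean $\x(t)\cdot\D(t)/\sqrt N$. The \emph{score} of a run is $\sqrt N$ times the average of its bits. After phase $j$, candidates scoring more than $4^j\eta$ below the highest score are discarded. A block lasts between $\eta^{-2}$ and $O(\eta^{-2})$ timeslots and needs $O(\log(1/\eta))$ bits.

The \emph{table policy} partitions $\mathbb S$ into $O(\eta^{1-N})$ cells of diameter at most $\eta$, and plans one frame ahead. At the start of frame $k$, with backlog $\X$, it decides on frame $k+1$ as follows.
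\begin{itemize}
\item If $\|\X\|<1/\eta$, it uses a default runtime.
\item If $1/\eta\le\|\X\|\le\eta^{-3}$, it asks the cell containing $\x$ for a runtime. It gives that cell the feedback bit of the first timeslot of frame $k+2$.
\item If $\|\X\|>\eta^{-3}$, it starts a block. The block is followed by a frame of default length, at whose start these rules resume.
\end{itemize}
Each cell answers in cycles. With $m=\eta^{-5}$, it names every runtime $m$ times and scores it from the resulting bits. It names the default twice while the last bits arrive, and then names the highest-scoring runtime $m^2$ times. The policy needs $O(\eta^{1-N}\log(1/\eta))$ bits.

\section{Performance Analysis}\label{sec:perf}
\subsection{Definitions}
For $\I^{(n)}\sim\mu^{(n)}_{\x,\s(0)}$, let
\begin{gather*}
\phi(\x,n)=\frac1n\sum_{t=n}^{2n-1}\E[\x\cdot\D(\s(t),\I^{(n)})],\\
\tilde\phi(\x)=\max_{n\in\mathcal N}\phi(\x,n),\qquad
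\chi(\x)=\max_{\mathbf d\in\Gamma}\x\cdot\mathbf d,\\
\theta_\infty=\inf_{\x\in\mathbb S}\tilde\phi(\x)/\chi(\x).
\end{gather*}
The \emph{mean backlog} is
\[
B=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\|\X(t)\|.
\]
For a given controller, take the supremum of $B$ over all algorithms and arrival laws that satisfy Assumption~\ref{as}, $\theta_\infty\ge\eps$, and $\mathbf a\in(\theta_\infty-\eps)\Gamma$. We denote the infimum of this quantity over $M$-bit controllers by $B^*(\eps,M)$.

\subsection{Main Theorem on Memory and Backlog}
\begin{Theorem}\label{thm}
The following hold for all sufficiently small $\eps>0$, with positive constants $c,C$ depending only on the network and $\Lambda$.
\begin{itemize}
\item[(a)] For every $N\ge30$, there is a network with $N$ links, i.i.d.\ channel states, and $\mathcal N=\{1,2\}$, not depending on $\eps$, for which
\[
B^*(\eps,M)\ge c\eps^{-3}\quad\text{if } M\le\eps^{-(N-9)},
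\]
and $B^*(\eps,M)\ge c/\eps$ for every $M$. Both bounds hold even if the algorithm is natural and the arrivals are known to be independent Bernoulli$(1/4)$.
\item[(b)] For every network of Section~\ref{sec:net},
\[
B^*(\eps,M)\le C\eps^{-3}\quad\text{if } M\ge C\log(1/\eps).
\]
\item[(c)] For every such network with i.i.d.\ channel states,
\[
B^*(\eps,M)\le C/\eps\quad\text{if } M\ge C\eps^{-(N-1)}\log(1/\eps).
\]
\end{itemize}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:thm}.
\end{IEEEproof}

\subsection{Discussion}
\subsubsection{Intuition for the Exponents}
A runtime that loses a large multiple of $\eps$ in $\phi$ can make the queues grow. Detecting such a loss takes about $\eps^{-2}$ timeslots. Under Assumption~\ref{as}, the best runtime can change whenever the direction moves by order $\eps$. At backlog $R$, this may take only about $\eps R$ timeslots. Tracking therefore requires $\eps R\gtrsim\eps^{-2}$. The alternative is to remember the answer in about $\eps^{-(N-1)}$ cells.

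\subsubsection{Consequence for DCP}
With the first method of \cite{dcp} and finite registers, DCP is a controller in the sense of Definition~\ref{def}. Part (a) applies to it, and to any redesign of its tests and update rules, as long as the registers hold at most $\eps^{-(N-9)}$ bits. Part (b) gives a redesign that attains this limit.

\subsubsection{Scope}
We do not locate the transition between the memory exponents $N-9$ and $N-1$, and part (a) does not cover $N<30$. The result is asymptotic in $\eps$ for fixed $N$, and our constants deteriorate rapidly with $N$. The lower bound is a worst case over black-box algorithms and does not rest on computational hardness. It does not cover controllers that alter the input of $\mathcal A$, or that inspect its pending output or the current channel state before fixing a frame length.

\section{Case Study: The Hard Network}\label{sec:case}
Each link $i$ has two bands. In each timeslot exactly one of them, $s_i(t)\in\{1,2\}$, is usable. It is uniform and independent across links and timeslots. A schedule has $I_i\in\{0,1,2\}$, where $0$ means idle, and $D_i=1_{\{I_i=s_i\}}$. Hence $\Gamma=[0,1]^N$ and $\chi(\x)=\x\cdot\mathbf1$. Arrivals are independent Bernoulli$(1/4)$, and $\mathcal N=\{1,2\}$.

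The hard algorithms combine a known rotation with a small hidden loss. They use small constants $\rho,\kappa>0$, a large constant $K$, and the scales
\[
\delta=K\eps,\qquad \nu=\eps^{3/4}.
\]

\emph{The rotation.} Put $\y=\x-(\x\cdot\e)\e$. Fix three mutually orthogonal planes in $\e^\perp$. Let $r_1,r_2,r_3$ be the norms of the projections of $\x$ on them, and let $\y'\in\mathbb R^{N-7}$ be the remaining component of $\y$. Let $\Omega$ be the skew-symmetric matrix that generates rotations of these planes at angular speeds $1,\nu,\nu^2$ and vanishes on their orthogonal complement. The map
\[
\z(\x)=(r_1,r_2,r_3,\y')\in\mathbb R^{N-4}
\]
is $1$-Lipschitz, is invariant under $\exp(u\Omega)$, and satisfies $\|\z\|=\|\y\|$. Let $\zeta(\x)\in[0,1]$ be a smooth function of $\|\y\|^2$ that equals $1$ for $\|\y\|\le2\rho$ and $0$ for $\|\y\|\ge3\rho$. We take $\rho$ so small that $\|\y\|\le4\rho$ implies $\min_ix_i\ge1/(2\sqrt N)$.

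\emph{The hidden loss.} Fix a maximal $\delta$-separated set of \emph{centers} in $\mathbb S$. A labeling $\sigma$ assigns a runtime to each center. Let $d_n(\x)$ be the distance from $\x$ to the centers labeled $n$, infinite if there are none, and put
\[
\ell_n(\x)=\min\{1,(d_n(\x)/\delta-1)^+\}.
\]
Every direction is within $\delta$ of a center, so $\min_n\ell_n(\x)=0$. Moreover, $\delta\ell_n$ is $1$-Lipschitz, and $\ell_n(\x)$ depends only on the labels within $2\delta$ of $\x$.

\emph{The algorithm $\mathcal A_\sigma$.} Define
\begin{equation}\label{eq:b}
\mathbf b_n(\x)=\kappa\zeta(\x)\Omega\x+\big(\kappa\delta\ell_n(\x)-\sqrt N\eps\big)\x.
\end{equation}
With runtime $n$, the algorithm activates each link $i$ independently with probability $\frac12-2b_{n,i}(\x)$. If $n=1$, it gives each active link an independent uniform band. If $n=2$, it gives each active link the band that is usable in its input state.

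For small $\kappa$ and $\eps$, Assumption~\ref{as} holds. The second timeslot roughly doubles the weight under the input state, so $\mathcal A_\sigma$ is natural. This gain has disappeared by the time the schedule is used, and the mean service vector is $\frac14\mathbf1-\mathbf b_n(\x)$. Since $\x\cdot\Omega\x=0$,
\[
\tilde\phi(\x)=\tfrac14\x\cdot\mathbf1+\sqrt N\eps,\qquad \theta_\infty=\tfrac14+\eps.
\]
Thus $\mathbf a\in(\theta_\infty-\eps)\Gamma$ for every labeling.

\section{Conclusion}\label{sec:con}
We have shown that black-box tuning of a Lipschitz algorithm with little memory has a worst-case backlog of order exactly $\eps^{-3}$ on suitable networks with $N\ge30$ links. On these networks, the order stays the same up to $\eps^{-(N-9)}$ bits, while a table covering all backlog directions reduces it to $1/\eps$. The exact memory threshold and the behavior of networks with few links remain open.

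\appendices
\section{Proof of Theorem~\ref{thm}}\label{app:thm}
The lemmas used here are proved in Appendix~\ref{app:lem}. We use standard facts on entropy and relative entropy, including the chain rule and Pinsker's inequality \cite{ct}.

\begin{IEEEproof}[Proof of part (a)]
Consider the network of Section~\ref{sec:case}. Let $\X_k$, $R_k$, and $\x_k$ be the backlog, its norm, and its direction at the start of frame $k$, and let $n_k$ be the length of that frame. Define its \emph{loss} and \emph{weight} by
\[
\lambda_k=\ell_{n_k}(\x_k),\qquad w_k=(L^2+R_k^2)^{-1},
\]
where $L$ is a large constant.

We fix $\rho$, then $\kappa$, then $L$ and the remaining constants of the lemmas, then $K$, and finally a small constant $\gamma$. The symbols $c,C$ denote positive constants independent of $K$, $\gamma$, $\eps$, and the controller. The notation $o(\cdot)$ refers to $\eps\to0$ with all constants fixed, uniformly over controllers.

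The bound $c/\eps$ is part of Lemma~\ref{l:bal}. For the cubic bound, suppose that $M\le\eps^{9-N}$ and that some controller has $B\le\gamma^2\eps^{-3}$ for every $\mathcal A_\sigma$. Draw $\sigma$ uniformly, and let $P$ be the resulting law. We show that the weighted average loss is at least a constant independent of $K$, which Lemma~\ref{l:bal} forbids.

\emph{Step 1: A window.} Let $T=\lceil\eps^{4.4-N}\rceil$. Frames last at most two timeslots, so the upper long-run average of $\E R_k$ is at most $2\gamma^2\eps^{-3}$. Averaging over starting points gives a window of $T$ frames, not containing the initial frame and renumbered $0,\dots,T-1$, with
\[
\E R_0+\frac1T\sum_k\E R_k\le5\gamma^2\eps^{-3}.
\]
Put $W=\E\sum_kw_k$, where sums run over the window. Since $w_k\ge(L+R_k)^{-2}$, Jensen's inequality gives
\begin{equation}\label{eq:W}
W\ge\frac{T\eps^6}{36\gamma^4}\ge T\eps^6\ge\eps^{10.4-N}.
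\end{equation}

\emph{Step 2: Segments.} Divide the frames, starting at frame $0$, into consecutive \emph{segments}. A segment starting at frame $f$ has $h=\lceil\sqrt\eps(1+R_f)\rceil$ frames. With $\mathcal Z,\rho_0,c_0,c_1$ from Lemma~\ref{l:zone}, call it \emph{active} if it lies inside the window and
\[
\operatorname{dist}(\x_f,\mathcal Z)\le\frac{\rho_0}{10},\qquad \frac{c_0}{2\eps}\le R_f\le2\gamma\eps^{-3}.
\]
Within an active segment, $R_k=(1+o(1))R_f$ and $\x_k=\x_f+o(1)$.

A frame with $\x_k\in\mathcal Z$ and $c_0/\eps\le R_k\le\gamma\eps^{-3}$ lies in an active segment or in the last segment, whose weight is at most $C$. Frames with $R_k>\gamma\eps^{-3}$ have total weight at most $T\eps^6/\gamma^2\le36\gamma^2W$. By Lemma~\ref{l:zone}, for small $\gamma$ the expected weight $W_{\rm act}$ of the active segments satisfies
\begin{equation}\label{eq:act}
W_{\rm act}\ge c_1W/2.
\end{equation}

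Call frame $k$ of an active segment starting at $f$ a \emph{revisit} if $\|\x_k-\x_j\|\le6\delta$ for some $0\le j<f$. Otherwise, call it \emph{fresh}. By Lemma~\ref{l:rev}, revisits have expected weight $o(W)$.

\emph{Step 3: Removing the memory.} Let $\Xi$ consist of the memory state, the backlog, and the pending schedule just before frame $0$. The law of the subsequent trajectory is determined by $(\sigma,\Xi)$. Let $Q$ have the same conditional law and the same marginals for $\sigma$ and $\Xi$, but with $\sigma$ and $\Xi$ independent. The backlog is an integer vector with mean norm at most $5\gamma^2\eps^{-3}$, so its entropy is at most $C\log(1/\eps)$. Bounding mutual information by the entropy of $\Xi$, we get
\begin{equation}\label{eq:kl}
\mathrm{KL}(P\|Q)=I(\sigma;\Xi)\le C\eps^{9-N}.
\end{equation}

Suppose segment $i$ starts at frame $f$. Let $\mathcal G_i$ contain $\Xi$, everything generated in frames $0,\dots,f-1$ including the outputs computed there, and the labels within $2\delta$ of $\x_0,\dots,\x_{f-1}$. The likelihood of this trajectory involves only those labels. Under $Q$, therefore, the other labels are independent and uniform given $\mathcal G_i$.

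Put $p_0=2^{-7^N}$. For an active segment, let
\[
Y_i=\frac1h\sum_{k=f}^{f+h-1}\big(p_01_{\{k\text{ fresh}\}}-\lambda_k\big)\in[-1,1].
\]
Whether the segment is active is determined by $\mathcal G_i$, and $Y_i$ is determined by $\mathcal G_{i+1}$. By Lemma~\ref{l:fresh}, we can choose $\gamma$ so small that $\E_Q[Y_i|\mathcal G_i]\le p_0/8$.

Let $\mathsf D_i$ be the relative entropy of $P$ with respect to $Q$ on $\mathcal G_{i+1}$, given $\mathcal G_i$. The chain rule and (\ref{eq:kl}) give $\sum_i\E_P\mathsf D_i\le C\eps^{9-N}$. By Pinsker's inequality,
\[
\E_P[Y_i|\mathcal G_i]\le\frac{p_0}8+\sqrt{2\mathsf D_i}\le\frac{p_0}4+\frac{4\mathsf D_i}{p_0}.
\]
Multiply by $hw_f$, which is at most $C\eps^{3/2}$, and sum over active segments. The terms involving $\mathsf D_i$ contribute at most $C\eps^{10.5-N}$, which is $o(W)$ by (\ref{eq:W}). Using Step 2, we obtain
\begin{equation}\label{eq:loss}
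\E_P\sum_{k\text{ active}}w_k\lambda_k\ge\frac{3p_0}4W_{\rm act}-o(W)\ge\frac{p_0c_1}4W.
\end{equation}

\emph{Step 4: Contradiction.} For an active frame, $R_{k+1}w_{k+1}^{3/2}\ge w_k/2$. The last frame of the window has weight at most one. Hence (\ref{eq:loss}) and Lemma~\ref{l:bal} imply
\[
\kappa K\eps\,p_0c_1W/10\le2\sqrt N\eps W+1.
\]
Since $\eps W\to\infty$, this is false for $K>30\sqrt N/(\kappa p_0c_1)$ and small $\eps$. Therefore $B>\gamma^2\eps^{-3}$ for some $\sigma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part (b)]
In this part and the next, constants depend only on the network and $\Lambda$. Let $\psi(t)=(\|\X(t)\|-1/\eta)^+$, and define the \emph{regret} of timeslot $t$ by
\[
g(t)=\psi(t)\big(\tilde\phi(\x(t))-\x(t)\cdot\D(t)\big).
\]
By Assumption~\ref{as}, $\phi(\cdot,n)$ and $\tilde\phi$ are Lipschitz. For fixed $\D(t)$, the regret is thus Lipschitz in $\X(t)$, uniformly in $\eta$.

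As a function of $\X$, $\psi^2$ has the $2$-Lipschitz gradient $2\psi\x$. Service is wasted only at queues shorter than one. Therefore,
\[
\psi(t+1)^2-\psi(t)^2\le2\psi(t)\x(t)\cdot(\A(t)-\D(t))+3N.
\]
Also, $\x\cdot\mathbf a\le\tilde\phi(\x)-\eps\chi_0$, where $\chi_0=\min_{\mathbb S}\chi>0$. For a bounded stopping time $\tau$ such that $\{t<\tau\}$ is decided before timeslot $t$, it follows that
\begin{equation}\label{eq:drift}
\eps\chi_0\,\E\sum_{t<\tau}\psi(t)\le\E\sum_{t<\tau}(g(t)+2N).
\end{equation}

Use the tracking policy. By Lemma~\ref{l:block}, a block starting at norm $R$ has conditional expected regret at most $C(R/\eta+\eta^{-4})$. It has at least $\eta^{-2}$ timeslots, in each of which $R\le\psi(t)+C\eta^{-2}$. The bound is therefore at most $C\sum_{t\in\text{block}}(\eta\psi(t)+\eta^{-2})$.

Choose $\eta=\Theta(\eps)$ with $C\eta\le\eps\chi_0/2$. Let $\tau$ be the first block boundary after time $T$, and let $T\to\infty$ in (\ref{eq:drift}). This gives $B\le1/\eta+C\eta^{-2}/\eps=O(\eps^{-3})$.
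\end{IEEEproof}

\begin{IEEEproof}[Proof of part (c)]
Use the table policy. Consider a decision made at frame $k$, at norm $R$ and direction $\x$.

If the decision starts a block, charge it with the regret from frame $k+2$ through the second frame after the block. This differs from the regret of the block by $O(R)$. Since $R>\eta^{-3}$, Lemma~\ref{l:block} bounds the expected charge by $CR/\eta\le C\eta\sum_{t\in\text{block}}\psi(t)$.

Charge every other decision with the regret of frame $k+2$. Then all frames but the first two are charged exactly once. If $R<1/\eta$, the charge is $O(1)$.

Suppose a cell answers $n$. The length of frame $k+2$ is fixed before the channel input of frame $k+1$ is drawn. Since the channel is i.i.d., in every timeslot of frame $k+2$ the mean of $\x_{k+1}\cdot\D(t)$, given the history before frame $k+1$, is $\phi(\x_{k+1},n)$. Hence the expected charge is at most
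\begin{equation}\label{eq:charge}
C(R-1/\eta)\big(\tilde\phi(\x)-\phi(\x,n)\big)+C.
\end{equation}
For the same reason, the feedback bit has conditional mean within $C\eta$ of $\phi(\x^\circ,n)/\sqrt N$, where $\x^\circ$ is any fixed point of the cell.

Each bit is observed before the computation for the second following answer begins. After centering, the even-numbered and the odd-numbered bits of a cycle thus form two bounded martingale difference sequences, with terms that never occur set to zero. By Chebyshev's inequality, given the past at its start, a cycle produces a score with error above $C\eta$ with probability at most $C/(m\eta^2)=C\eta^3$.

Call an answer \emph{bad} if $\tilde\phi(\x)-\phi(\x,n)$ exceeds a sufficiently large constant times $\eta$. The expected number of bad answers in a cycle is at most $Cm+C\eta^3m^2\le C\eta^3m^2$. At most $T/m^2+O(\eta^{1-N})$ cycles start by time $T$, and by (\ref{eq:charge}) a bad answer costs at most $C\eta^{-3}$. Bad answers therefore cost $CT+o(T)$ as $T\to\infty$.

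Let $\tau$ be the first decision time after $T$. Boundary frames contribute $O(T)$ because $\|\X(t)\|\le\sqrt Nt$. Altogether,
\[
\E\sum_{t<\tau}g(t)\le C\eta\,\E\sum_{t<\tau}\psi(t)+CT+o(T).
\]
Choosing $\eta=\Theta(\eps)$ as before, (\ref{eq:drift}) gives $B\le1/\eta+C/\eps$.
\end{IEEEproof}

\section{Lemmas}\label{app:lem}
Lemmas~\ref{l:inc}--\ref{l:fresh} use the notation of the proof of part (a). For any sequence, $\Delta$ denotes its increment over frame $k$. We write $\E_k$ for expectation given $\sigma$, the history before frame $k$, and $n_k$, but not the pending schedule. We omit the index $k$ when it is clear.

\begin{Lemma}\label{l:inc}
For every frame after the initial one, $\Delta\X=\mathbf V+\mathbf U$, where $\mathbf V$ and $\mathbf U$ are bounded, $\mathbf U\ge\mathbf0$, and $U_i=0$ if $X_{k,i}\ge2$. Moreover,
\begin{align*}
\E_k\mathbf V&=n_k\kappa\zeta(\x_k)\Omega\x_k+\beta_k\x_k+O\Big(\frac{\kappa}{1+R_k}\Big),\\
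\E_k\mathbf V\mathbf V^{\mathsf T}&=v_k\,\mathrm{Id}+O(\kappa),
\end{align*}
where $\beta_k=n_k(\kappa\delta\lambda_{k-1}-\sqrt N\eps)$ and $v_k\in\{3/8,7/8\}$. The implied constants depend only on $N$ and $\rho$. For every vector $\mathbf u$,
\begin{equation}\label{eq:var}
\E_k(\mathbf u\cdot\Delta\X)^2\ge\tfrac3{16}\|\mathbf u\|^2.
\end{equation}
\end{Lemma}
\begin{IEEEproof}
Let $\mathbf V$ be arrivals minus offered service, and let $\mathbf U$ be wasted service. The controller has not seen the pending schedule, so $\E_k\mathbf V=n_k\mathbf b_{n_{k-1}}(\x_{k-1})$. Now use (\ref{eq:b}) and $\|\x_k-\x_{k-1}\|=O(1/(1+R_k))$.

The coordinates of $\mathbf V$ are conditionally independent. At activation probability $1/2$, the offered service has variance $3/16$ in one timeslot and $1/2$ in two. Arrivals add $3/16$ per timeslot. This gives $v_k$. Finally, the arrivals of the last timeslot are added independently of the rest of $\Delta\X$, which gives (\ref{eq:var}).
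\end{IEEEproof}

\begin{Lemma}\label{l:bal}
For any window not containing the initial frame, with expected weight $W$,
\begin{equation}\label{eq:bal}
\E\sum_kw_k^{3/2}\big(1+\kappa\delta\lambda_{k-1}R_k\big)\le2\sqrt N\eps W+1.
\end{equation}
Consequently, $B\ge c/\eps$ for every controller and every $\sigma$.
\end{Lemma}
\begin{IEEEproof}
Let $S=R^2$. Since $0\le\X\cdot\mathbf U\le2N$, Lemma~\ref{l:inc} gives, for small $\kappa$,
\begin{align*}
\E_k\Delta S&\ge2\beta R+3N/16-O(\kappa),\\
\E_k(\Delta S)^2&\le4R^2+O(R+1).
\end{align*}
The function $F=-(L^2+S)^{-1/2}$ has derivatives $\frac12w^{3/2}$ and $-\frac34w^{5/2}$ in $S$. Its second-order Taylor remainder over a frame is $O(w^2)$, uniformly in large $L$. Thus
\begin{align*}
\E_k\Delta F&\ge w^{3/2}\big(\beta R+\tfrac{3N}{32}-\tfrac32-O(\kappa+1/L)\big)\\
&\ge w^{3/2}(\beta R+1),
\end{align*}
because $N\ge30$. Summing, and using $F\in[-1,0]$ and $R\sqrt w\le1$, proves (\ref{eq:bal}).

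For a window of $T$ frames, Jensen's inequality now gives $(W/T)^{3/2}\le2\sqrt N\eps W/T+1/T$. It also gives $\liminf W/T\ge(L+2B)^{-2}$ when the start of the window is fixed and $T\to\infty$. Hence $L+2B\ge1/(2\sqrt N\eps)$.
\end{IEEEproof}

\begin{Lemma}\label{l:zone}
There are constants $\rho_0\in(0,\rho)$ and $c_0,c_1>0$, independent of $K$, with the following property. Let
\[
\mathcal Z=\{\x\in\mathbb S:\|\y\|\le\rho,\ \min_ir_i\ge\rho_0\}.
\]
If $W\ge1/\eps$ and $\eps$ is small, the frames with $\x_k\in\mathcal Z$ and $R_k\ge c_0/\eps$ have expected weight at least $c_1W$.
\end{Lemma}
\begin{IEEEproof}
By (\ref{eq:bal}),
\begin{equation}\label{eq:third}
\E\sum_kw_k^{3/2}\le C\eps W.
\end{equation}
We apply Taylor's theorem to smooth functions of $\x=\X/R$ that are invariant under the rotation. Their $j$th derivatives in $\X$ are $O(R^{-j})$, and their gradients are orthogonal to $\x$ and $\Omega\x$. Only the error term of $\E_k\mathbf V$ therefore contributes to first order. Frames with $R$ below a constant, Taylor remainders, and the difference between $R^{-2}$ and $w$ are all absorbed in an error $O(w^{3/2})$.

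First take $F=\exp(\vartheta\,\x\cdot\e)$. The gradient of $\x\cdot\e$ is $(\e-(\x\cdot\e)\x)/R$ and has norm $\|\y\|/R$. Its $i$th coordinate is non-negative if $X_i\le1$ and $R\ge\sqrt N$, so $\mathbf U$ contributes non-negatively to first order. By (\ref{eq:var}),
\[
\E_k\Delta F\ge wF\big(\tfrac3{32}\vartheta^2\|\y\|^2-C\vartheta\big)-O(w^{3/2}),
\]
with $C$ independent of $\vartheta$. For a large constant $\vartheta$, the right side is at least $w(1-C1_{\{\|\y\|\le\rho\}})-O(w^{3/2})$. Summing, and using (\ref{eq:third}) and the boundedness of $F$, shows that frames with $\|\y\|\le\rho$ have expected weight at least $3c_1W$ for a constant $c_1>0$.

Next take $F=\zeta(\x)\sqrt{\rho_0^2+r_i^2}$. Near its support, no service is wasted once $R$ exceeds a constant. The square root is convex and $1$-Lipschitz in $\x$. When $r_i\le\rho_0$, its Hessian is at least $c/\rho_0$ on the $i$th plane. All terms that do not involve this Hessian are $O(w)$, uniformly in $\rho_0$. Hence
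\[
\E_k\Delta F\ge w\Big(\frac c{\rho_0}1_{\{\|\y\|\le\rho,\,r_i\le\rho_0\}}-C\Big)-O(w^{3/2}),
\]
where only the last constant depends on $\rho_0$. The indicated frames thus have expected weight at most $(C\rho_0+o(1))W$. For small $\rho_0$, their union over $i$ has expected weight at most $c_1W$.

Finally, $R<c_0/\eps$ implies $w\le(L+c_0/\eps)w^{3/2}$. By (\ref{eq:third}), these frames have expected weight at most $c_1W$ for small $c_0$.
\end{IEEEproof}

\begin{Lemma}\label{l:rev}
In the window chosen in the proof of part (a), revisits have expected weight $o(W)$ under $P$.
\end{Lemma}
\begin{IEEEproof}
Let $k$ be a revisit, and let $j$ be a frame before its segment with $\|\x_k-\x_j\|\le6\delta$. Then
\begin{equation}\label{eq:j}
\operatorname{dist}(\x_j,\mathcal Z)\le\rho_0/4.
\end{equation}
Put $\bar w=\eps^{8/5}$ and $w_{j,k}=\sum_{i=j}^{k-1}w_i$. We use diffusion when $w_{j,k}$ is large and rotation when it is small.

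\textbf{Case 1: $w_{j,k}\ge\bar w$.} Fix $j$ and work on the event (\ref{eq:j}). For all $k\ge j$, define
\[
q_k=\delta^2+L_0^2w_k+\alpha(\bar w-w_{j,k})^++\|\z(\x_k)-\z(\x_j)\|^2.
\]
Here $\alpha$ and a threshold $q_*$ are small constants, and $L_0$ is a large one, all chosen after $\rho_0$.

Suppose $q_k\le3q_*$. Then $\min_ir_i\ge\rho_0/2$, $\|\y\|\le2\rho$, and $R$ is large. So $\z$ is smooth near $\x_k$ and no service is wasted. The Jacobian of $\z$ in $\x$ has orthonormal rows, maps $\x$ to $\z$, and maps $\Omega\x$ to zero. Lemma~\ref{l:inc} therefore gives $\Delta\z=O(\sqrt w)$, $\E_k\Delta\z=O(w)$, and
\[
\E_k\Delta\z\Delta\z^{\mathsf T}=vw\big(\mathrm{Id}-\z\z^{\mathsf T}+O(\kappa)\big)+O(w^{3/2}),
\]
where the $O(\kappa)$ term does not depend on $\rho_0$.

The term $L_0^2w$ has increment $O(q\sqrt w)$. Since $|\E_k\Delta(R^2)|\le C(\delta R+1)$, the mean of this increment is $O(qw)+o(w)$. The third term of $q$ changes by at most $\alpha w$. Also, $\sqrt w\le\sqrt q/L_0$. Given any $\iota>0$, choosing $\rho,\kappa,\alpha,q_*,1/L_0$ small therefore yields $|\Delta q|\le\iota q$ and
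\begin{align*}
|\E_k\Delta q-(N-4)vw|&\le\iota w,\\
\E_k(\Delta q)^2&\le(4v+\iota)qw.
\end{align*}

Let $p=N-6.25$. For $\iota$ small in terms of $N$, Taylor's theorem gives
\begin{align*}
\E_k\Delta(q^{-p/2})&\le\tfrac p2q^{-p/2-1}w\big[v(p+6-N)+O(\iota)\big]\\
&\le-c\,q^{-p/2-1}w.
\end{align*}
Let $\Psi\ge0$ be smooth on $(0,\infty)$, equal to $q^{-p/2}$ for $q\le q_*$, and zero for $q\ge2q_*$. The last bound applies to $\Psi$ when $q_k\le q_*/2$. When $q_*/2<q_k\le3q_*$, the moment bounds give $\E_k\Delta\Psi\le Cw_k$. When $q_k>3q_*$, $\Psi$ can change only if $w_k\ge c$, since $|\Delta q|\le C\sqrt{w_k}$ always holds. In that case $q_{k+1}\ge L_0^2w_{k+1}\ge c$, and again $\Delta\Psi\le Cw_k$.

A revisit of the present type has $q_k\le C\delta^2$. Since $\Psi(q_j)\le C\bar w^{-p/2}$, summing the drift of $\Psi$ bounds the expected weight of these revisits, for our fixed $j$, by
\[
C\delta^{p+2}(\bar w^{-p/2}+W).
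\]
By $N\ge30$ and (\ref{eq:W}), we have $\bar w^{-p/2}=\eps^{5-0.8N}\le W$. The sum over $j$ is thus at most $CT\delta^{p+2}W\le CK^N\eps^{0.15}W=o(W)$.

\textbf{Case 2: $w_{j,k}<\bar w$.} Again fix $j$ satisfying (\ref{eq:j}), and put
\[
u_k=\kappa\sum_{i=j}^{k-1}n_i\sqrt{w_i},\qquad \tilde\x_k=\exp(-u_k\Omega)\x_k.
\]
Stop at the first $k$ for which $\|\tilde\x_k-\x_j\|>\rho_0\nu/4$ or $w_{j,k}+w_k\ge\bar w$. Before this time, $\zeta=1$, $R$ is large, and no service is wasted. By Lemma~\ref{l:inc}, $\Delta\tilde\x=O(\sqrt w)$ and $\E_k\Delta\tilde\x=O(w)$.

The accumulated drift is $O(\bar w)=o(\nu)$. The martingale increments have predictable bounds whose squares sum to $O(\bar w)$. By the Azuma--Hoeffding exponential bound, the first stopping condition is met with probability at most
\[
C\exp(-c\nu^2/\bar w)=C\exp(-c\eps^{-0.1}).
\]
The window has total weight at most $T$, so the union of these events over $j$ contributes expected weight $o(1)$.

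Outside these events, a revisit of the present type satisfies
\[
\|\exp(u_k\Omega)\x_j-\x_j\|\le\rho_0\nu/4+6\delta<\rho_0\nu/2.
\]
If $\nu\le u_k\le\nu^{-2}$, one of the angles $u_k,\nu u_k,\nu^2u_k$ lies in $[\nu,1]$. Since each $r_i(\x_j)\ge3\rho_0/4$, this contradicts the last inequality. Two possibilities remain.

If $u_k<\nu$, then $k$ is among the first $C\nu R_f+1$ frames of its segment, where $f$ is the first frame. These form an $o(1)$ fraction of the segment, so their expected weight is $o(W)$.

If $u_k>\nu^{-2}$, the Cauchy--Schwarz inequality and $2\kappa\le1$ give $k-j\ge\nu^{-4}/\bar w=\eps^{-4.6}$. Divide the window into intervals of $\lfloor\eps^{-4.6}\rfloor$ frames, and consider the last such revisit $k$ in an interval. All earlier frames of the interval lie in $[j,k)$. The revisits of this kind in the interval thus weigh at most $\bar w+w_k\le2\bar w$. Their total weight is $O(T\eps^{6.2})=o(W)$ by (\ref{eq:W}).
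\end{IEEEproof}

\begin{Lemma}\label{l:fresh}
If $K\ge2/c_0$ and $\eps$ is small, every active segment satisfies
\[
\E_Q[Y_i|\mathcal G_i]\le C\sqrt{K^3\gamma}.
\]
\end{Lemma}
\begin{IEEEproof}
Work under $Q$ given $\mathcal G_i$, and put $R=R_f$. Let $\mathcal T$ record everything generated during the segment. The labels enter only through the activation probabilities. These are bounded away from $0$ and $1$, and differ by $O(\delta)$ from those obtained with $\ell_n\equiv0$. Comparison with that label-free law and the chain rule give $I(\sigma;\mathcal T)\le C\delta^2h$.

For a center $\cc$, let $\mathcal B_{\cc}$ be the set of centers within $3\delta$ of it. A volume bound gives $|\mathcal B_{\cc}|\le7^N$. Consider only centers for which $\mathcal G_i$ reveals no label of $\mathcal B_{\cc}$. Let $t_{\cc}$ be the total variation distance between the law of these labels given $\mathcal T$ and the uniform law. The sets $\mathcal B_{\cc}$ can be split into at most $13^N$ families of disjoint sets. Within a family the label vectors are independent, so their mutual informations with $\mathcal T$ sum to at most $I(\sigma;\mathcal T)$. By Pinsker's inequality,
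\begin{equation}\label{eq:tv}
\E\sum_{\cc}t_{\cc}^2\le C\delta^2h.
\end{equation}

Assign each fresh frame $k$ to a center $\cc$ nearest to $\x_k$, and let $h_{\cc}$ count the frames assigned to $\cc$. The set $\mathcal B_{\cc}$ lies within $4\delta$ of $\x_k$, so none of its labels is revealed. It contains all centers within $2\delta$ of $\x_k$. If all its labels differ from $n_k$, then $\lambda_k=1$. Hence $\E[\lambda_k|\mathcal T]\ge p_0-t_{\cc}$, and
\begin{equation}\label{eq:Y}
h\,\E Y_i\le\E\sum_{\cc}t_{\cc}h_{\cc}.
\end{equation}

To bound the counts, let $\mathbf u=\Omega\x_f/\|\Omega\x_f\|$, and note that $\|\Omega\x_f\|\ge r_1(\x_f)\ge\rho_0/2$. Throughout the segment, $\zeta=1$ and no service is wasted. Lemma~\ref{l:inc} applies under $Q$ to all its frames except possibly the first. Thus $\mathbf u\cdot\x_k$ has increments bounded by $C/R$ and, after the first frame, conditional mean increments at least $c/R$.

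Since $\delta R\ge1$, the Azuma--Hoeffding inequality shows that two frames $d\ge C\delta R$ apart have directions within $2\delta$ with probability at most $Ce^{-cd}$. Counting pairs gives $\E\sum_{\cc}h_{\cc}^2\le Ch\delta R$. With (\ref{eq:tv}), (\ref{eq:Y}), and the Cauchy--Schwarz inequality, we get $\E Y_i\le C\sqrt{\delta^3R}\le C\sqrt{K^3\gamma}$.
\end{IEEEproof}

\begin{Lemma}\label{l:block}
For any network of Section~\ref{sec:net} and any algorithm satisfying Assumption~\ref{as}, a block starting at norm $R$ has expected regret at most $C(R/\eta+\eta^{-4})$, given any past history.
\end{Lemma}
\begin{IEEEproof}
Let $H=O(\eta^{-2})$ bound the length of a block. If $R\le H$, the regret is at most $CH^2$. Otherwise, let $\x$ be the initial direction. All directions in the block are within $O(H/R)$ of $\x$.

Consider a run of $m$ frames with runtime $n$. We claim that its score and its average of $\x\cdot\D(t)$ are both within $b+\xi$ of $\phi(\x,n)$, where $b=CH/R$ and $\E\xi^4\le C/m^2$ given the past. The first frame affects these averages by $O(1/m)$. There are three other sources of error.
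\begin{enumerate}
\item The feedback bits minus their means are bounded martingale differences. Replacing $\x(t)$ by $\x$ in the means costs $O(H/R)$.
\item Given the whole channel path, the sum of $\x\cdot\D(t)$ delivered by each output, minus its mean before that output is drawn, is a bounded martingale difference. By Assumption~\ref{as}, replacing the input direction by $\x$ changes this mean by $O(H/R)$.
\item The resulting mean is a bounded function of $2n$ consecutive channel states, with stationary expectation $n\phi(\x,n)$. These strings, taken every $n$ timeslots, form an ergodic finite Markov chain. By its Poisson equation, the centered sum is a martingale with bounded increments plus $O(1)$.
\end{enumerate}
A sum of $O(m)$ bounded martingale differences has fourth moment $O(m^2)$, which proves the claim.

Let $\xi_j$ be the largest $\xi$ in phase $j$. Then $\E\xi_j^4\le C25^j\eta^4$, and in particular $\E\xi_j\le C4^j\eta$. Call $\tilde\phi(\x)-\phi(\x,n)$ the \emph{gap} of $n$.

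The smallest gap among the candidates can increase only in a phase that discards a candidate, and there are fewer than $|\mathcal N|$ such phases. The highest scorer survives, so the increase in phase $j$ is at most $2b+(2\xi_j-4^j\eta)^+$. Moreover,
\[
\E(2\xi_j-4^j\eta)^+\le\frac{16\,\E\xi_j^4}{(4^j\eta)^3}\le C\eta\Big(\frac{25}{64}\Big)^j.
\]
The expected smallest gap is therefore at most $C(b+\eta)$ throughout the block.

A survivor of phase $j+1$ has a gap exceeding the smallest by at most $4^{j+1}\eta+2b+2\xi_{j+1}$. Hence the largest gap in phase $j$ has expectation at most $C(b+4^j\eta)$. This also holds for $j=J$, since $4^J\eta=1$. Using $m_j\le2\eta^{-2}5^{-j}$, we obtain
\begin{align*}
\E\sum_{t\in\text{block}}\big(\tilde\phi(\x)-\x\cdot\D(t)\big)&\le C\sum_jm_j(b+4^j\eta)\\
&\le C(H^2/R+1/\eta).
\end{align*}
Multiply by $(R-1/\eta)^+\le R$. Replacing the initial backlog by $\X(t)$ changes the regret of each timeslot by $O(H)$, which adds $O(H^2)$ and completes the proof.
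\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{te} L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~12, 1992.
\bibitem{dcp} M.~Lotfinezhad, B.~Liang, and E.~S. Sousa, ``Dynamic control of tunable sub-optimal algorithms for scheduling of time-varying wireless networks,'' arXiv:0903.4594, 2009.
\bibitem{tas} L.~Tassiulas, ``Linear complexity algorithms for maximum throughput in radio networks and input queued switches,'' in \emph{Proc. IEEE INFOCOM}, 1998.
\bibitem{esp} A.~Eryilmaz, R.~Srikant, and J.~R. Perkins, ``Stable scheduling policies for fading wireless channels,'' \emph{IEEE/ACM Trans. Netw.}, vol.~13, no.~2, 2005.
\bibitem{lm} M.~Lotfinezhad, B.~Liang, and E.~S. Sousa, ``On stability region and delay performance of linear-memory randomized scheduling for time-varying networks,'' arXiv:0903.0604, 2009.
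\bibitem{ypc} Y.~Yi, A.~Prouti\`ere, and M.~Chiang, ``Complexity in wireless scheduling: Impact and tradeoffs,'' in \emph{Proc. ACM MobiHoc}, 2008.
\bibitem{stt} D.~Shah, D.~N.~C. Tse, and J.~N. Tsitsiklis, ``Hardness of low delay network scheduling,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~12, 2011.
\bibitem{gtz} D.~Gamarnik, J.~N. Tsitsiklis, and M.~Zubeldia, ``Delay, memory, and messaging tradeoffs in distributed service systems,'' arXiv:1709.04102, 2017.
\bibitem{ysy} Z.~Yang, R.~Srikant, and L.~Ying, ``Learning while scheduling in multi-server systems with unknown statistics: MaxWeight with discounted UCB,'' arXiv:2209.01126.
\bibitem{flw} D.~Freund, T.~Lykouris, and W.~Weng, ``The transient cost of learning in queueing systems,'' arXiv:2308.07817.
\bibitem{rz} P.~Rigollet and A.~Zeevi, ``Nonparametric bandits with covariates,'' in \emph{Proc. COLT}, 2010.
\bibitem{bgz} O.~Besbes, Y.~Gur, and A.~Zeevi, ``Stochastic multi-armed-bandit problem with non-stationary rewards,'' in \emph{Proc. NIPS}, 2014.
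\bibitem{emm} E.~Even-Dar, S.~Mannor, and Y.~Mansour, ``Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems,'' \emph{J. Mach. Learn. Res.}, vol.~7, 2006.
\bibitem{unruh} D.~Unruh, ``Random oracles and auxiliary input,'' in \emph{Proc. CRYPTO}, 2007.
\bibitem{lh} Z.~Lyu and Z.~Huang, ``Memory--batch tradeoffs in Lipschitz bandits,'' arXiv:2608.07922, 2026.
\bibitem{ct} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\end{thebibliography}

\end{document}
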